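# Transferring Estimators Between Proper Calibration Errors: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Each proper scoring rule has its own calibration error, refinement and sharpness. We determine when an estimator of these quantities for one score can be turned into an estimator for another. The answer covers all nontrivial scores with a Hölder continuous, efficiently computable Bayes risk, and any fixed numbers of classes. It depends on one quantity, the *spectral width* $B_F$, which measures the decay of the Fourier transform of the Bayes risk in logit coordinates. Estimators transfer from $G$ to $F$ with polynomial overhead if and only if $B_F(n)\le B_G(n^C)+C\log n$ for some $C$. The same criterion governs sample complexity and, relative to oracles, running time with access to the code of the model. When it holds, a linear combination of estimates computed on noisy labels achieves the transfer. When it fails, no general transfer exists. The Brier and Kullback–Leibler calibration errors belong to the easiest class, which consists of the scores that extend boundedly and analytically to a strip of complex logits. The zero-one loss belongs to the hardest class. We also describe all classes in between, infinitely many of which are mutually incomparable.

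## 1 Introduction

The risk of a classifier under a proper loss is the sum of a calibration error and a refinement term (Bröcker, 2009; Gruber and Buettner, 2022). Popordanoska et al. (2024) extended a kernel estimator from the Brier score to all proper scores. They also showed that the sharpness of every score is an f-divergence, and therefore cannot increase along the layers of a network. They observed, however, that the bias correction known for the Brier score has no evident analogue for other scores.

This leaves a basic question. Are the proper calibration errors one estimation problem or many? Suppose that we can estimate the squared calibration error, or mutual information, by exploiting some structure of the data or the network. Which other calibration errors and sharpness terms can we then estimate?

We answer this question for every ordered pair of scores. Table 1 shows the main cases.

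**Table 1.** Proper scores ordered by difficulty. An estimator for a score in one row yields estimators for all scores in the rows above it, and the converse fails.

| Scores | Spectral width $B_F(n)$ | Position |
|---|---|---|
| Brier, log, spherical, Tsallis | $O(\log n)$ | easiest, all equivalent |
| Smooth scores constructed in Corollary 5.4 | in between | infinite chains and antichains |
| Zero-one loss; binary scores with piecewise polynomial, non-polynomial Bayes risk | $n^{\Theta(1)}$ | hardest, all equivalent |

The **contributions** are the following.

1. We construct an estimator for one score from any estimator for another. It needs only noisy copies of the labels.
2. We prove that this construction succeeds whenever any general transfer does, and we give an explicit criterion for when that is (Theorem 5.1). The converse also covers algorithms that adaptively build new tasks from the code of the model.
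3. We determine the whole resulting order on proper scores (Corollaries 5.2–5.4). In particular, every multi-class score is equivalent to a binary one.

## 2 Related work

Estimators of proper calibration errors have been built from kernels (Popordanoska et al., 2022, 2024; Zhou et al., 2026) and from variational formulas (Berta et al., 2026). Qiao (2026) proves hardness results for a different quantity, the distance to calibration. Nguyen et al. (2009) and Duchi et al. (2018) classify losses by how they rank quantizers, which is a different relation from ours. Schervish (1989) writes every binary proper loss as a mixture of cost-weighted zero-one losses. This already implies that no binary score is harder than the zero-one loss.

The closest results concern statistical zero knowledge (SZK). Comparing the entropies of distributions sampled by circuits is complete for this class (Goldreich and Vadhan, 1999). So is separating large from small total variation distance (Sahai and Vadhan, 2003). Berman et al. (2019) prove completeness, at inverse-polynomial accuracy, for the Jensen–Shannon divergence and the triangular discrimination. These are the log and Brier sharpness for balanced binary labels.

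Hu and Liu (2026) approximate total variation by a signed combination of Jensen–Shannon divergences, which places it in SZK at inverse-logarithmic accuracy. Their reduction is the closest precedent for our estimator. Liu (2027) reaches inverse-polynomial accuracy for the quantum analogue; our circuits are classical. These works reduce particular divergences to entropy. Here both scores are arbitrary, and the condition is necessary as well as sufficient.

Our proofs use several known ideas. Products of powers of probabilities are the integrands of the Hellinger transform (Torgersen, 1991). Lower bounds from two priors that agree on regular test functions go back to Lepski et al. (1999); see also Wu and Yang (2016). Learning the frequent queries of an oracle algorithm is due to Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009). Bitansky et al. (2017) construct oracles under which SZK is easy while other problems remain hard.

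## 3 Proper calibration errors and spectral width

A **task** is the law $P$ of a pair $(Z,Y)$ with label $Y\in[k]=\{1,\dots,k\}$. The variable $Z$ may be a forecast $g(X)$ or a hidden layer. Let $\eta$ be the conditional law of $Y$ given $Z$, a random point of the simplex $\Delta^k\subset\mathbb R^k$. For a proper loss with negative Bayes risk $F$, put

$$V_F(P)=\mathbb E\,F(\eta).$$

The refinement, the sharpness and, when $Z=g(X)$, the proper calibration error are

$$\mathrm{REF}_F=-V_F,\qquad \mathrm{SHARP}_F=V_F-F(\mathbb E\eta),\qquad \mathrm{CE}_F(g)=\mathcal R(g)+V_F .$$

The risk $\mathcal R(g)$ and the class frequencies $\mathbb E\eta$ are ordinary expectations. When the loss is bounded on the forecasts, all three estimation problems therefore amount to estimating $V_F$. Allowing general $Z$ does not change the problem, since a string can be written injectively into the digits of a forecast.

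A **generator** is a convex, non-affine, Hölder continuous function on a simplex. We also require that it can be evaluated at rational points, to accuracy $1/n$, in time polynomial in $n$ and the input length. Throughout, $F$ is a generator on $\Delta^k$ and $G$ is a generator on $\Delta^d$.

Write $\sigma(x)=\sum_yx_y$, and let $\widetilde F(x)=\sigma(x)F(x/\sigma(x))$ be the homogeneous extension, with $\widetilde F(0)=0$. For discrete $Z$ we have $V_F(P)=\sum_z\widetilde F(P(z,\cdot))$.

**Definition 3.1.** For a continuous function $\Phi$ on $\Delta^k$ and $t\in\mathbb R^k$ with $\sigma(t)=0$, let

$$\widehat\Phi(t)=\int_{\Delta^k}\Phi(p)\prod_{y=1}^kp_y^{-\mathrm it_y}\,dp,\qquad dp=dp_1\cdots dp_{k-1}.$$

The **spectral width** of $\Phi$ is

$$B_\Phi(n)=\sup\{\|t\|_1:\ |\widehat\Phi(t)|\ge 1/n\},\qquad n\ge2,$$

where $\sup\emptyset=0$.

Thus $\widehat\Phi$ is the integral of $\Phi$ against a Dirichlet kernel with complex parameters. The width is the highest frequency in the logits that is visible at accuracy $1/n$.

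## 4 Estimating one proper calibration error from another

A **noise matrix** is a nonnegative $d\times k$ matrix $N$ whose column sums are at most one. The noisy task $P^N$ draws $(Z,Y)$ from $P$ and outputs $(Z,y')$ with probability $N_{y'Y}$. With the remaining probability it outputs $(\bot,1)$, where $\bot$ is a new symbol. If $\pi_N$ is the overall probability of $\bot$, then

$$V_G(P^N)=\mathbb E\,\widetilde G(N\eta)+G(e_1)\,\pi_N. \tag{1}$$

Suppose that finitely many noise matrices $N_r$ and real weights $c_r$ satisfy

$$\sup_{p\in\Delta^k}\Big|F(p)-\sum_rc_r\widetilde G(N_rp)\Big|\le\frac1n,\qquad \sum_r|c_r|\le n^C. \tag{2}$$

Given a sample of size $s$ and any estimator $\widehat V_G$, apply each noise matrix to the sample and set

$$\widehat V_F=\sum_rc_r\Big(\widehat V_G(P^{N_r})-G(e_1)\,\widehat\pi_{N_r}\Big), \tag{3}$$

where $\widehat\pi_N$ is the observed frequency of $\bot$. If $\widehat V_G$ has expected absolute error at most $\varepsilon$ on each noisy task, then (1) and (2) give

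$$\mathbb E\,|\widehat V_F-V_F(P)|\le \frac1n+n^C\big(\varepsilon+|G(e_1)|\,s^{-1/2}\big). \tag{4}$$

## 5 Statistical and computational properties

### 5.1 When estimators transfer

We say that $V_F$ has a **polynomial rate** on a set of tasks if some estimator based on $s$ independent observations has expected absolute error at most $Cs^{-c}$ on all of them, for constants $C,c>0$.

For running time, a task is given as a Boolean circuit $S$ that maps random bits to $(Z,Y)$. One may think of a data generator followed by a network. We call $F$ **tractable** if a randomized algorithm, given $S$ and an integer $s$ at least the description length of $S$, runs in time polynomial in $s$ and returns $V_F(S)$ within $1/s$ with probability at least $2/3$. Tractability **relative to an oracle** means that both the circuits and the algorithm may call a fixed subroutine at unit cost. Validity relative to every oracle is the usual formal meaning of a black-box transfer.

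**Theorem 5.1 (Classification).** *For generators $F$ and $G$, the following are equivalent.*

- **(a)** *There is a constant $C$ such that $B_F(n)\le B_G(n^C)+C\log n$ for all $n\ge2$.*
- **(b)** *There is a constant $C$ such that a representation (2) exists for all $n\ge2$.*
- **(c)** *For every set $\mathcal P$ of tasks, if $V_G$ has a polynomial rate on $\{P^N:P\in\mathcal P,\ N\text{ a noise matrix}\}$, then $V_F$ has a polynomial rate on $\mathcal P$.*
- **(d)** *Relative to every oracle, if $G$ is tractable, then $F$ is tractable.*

We write $F\preceq G$ when these conditions hold. The proof is in Appendices A–C.

For sufficiency, averaging over noise matrices extracts a single frequency $t$ from $G$. Dirichlet's integral converts it into any frequency $t'$ with $\|t'\|_1\le\|t\|_1$ at polynomial cost. Going higher costs a factor exponential in $\|t'\|_1-\|t\|_1$, which explains the logarithm in (a).

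For necessity, we must show that no other use of the model raises the frequency further. A circuit may combine many samples, hash them, or call the estimator for $G$ itself. Losing a constant factor in front of $B_G$ would not prove (a). An inequality for complex probability vectors (Lemma C.1) lets us avoid that loss.

### 5.2 The order on proper scores

Call $F$ **logit-analytic** if $F\circ\mathrm{softmax}$ extends to a bounded holomorphic function on $\{u\in\mathbb C^k:\|\operatorname{Im}u\|_\infty<\alpha\}$ for some $\alpha>0$. The following corollaries are proved in Appendix D.

**Corollary 5.2 (Easiest scores).** *The following are equivalent: $F\preceq G$ for every generator $G$; $B_F(n)=O(\log n)$; $F$ is logit-analytic. This class contains the Brier, log, spherical and Tsallis scores for every $k$. Without an oracle, its members are tractable if and only if every promise problem in SZK is solvable in randomized polynomial time.*

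**Corollary 5.3 (Hardest scores).** *We have $F\preceq G$ for every generator $F$ if and only if $B_G(n)\ge n^c$ for some $c>0$ and all large $n$. This class contains the zero-one loss and every binary generator that is piecewise polynomial but not a polynomial. Relative to every oracle, its members are tractable if and only if the binary expected calibration error $\mathbb E|\eta_1-Z|$, for $Z\in[0,1]$, is tractable.*

Let $\mathcal B$ be the set of nondecreasing sequences $(b_m)_{m\ge1}$ of nonnegative integers that satisfy $b_m\le2^{O(m)}$ and are computable in time $2^{O(m)}$. Write $b\preceq b'$ if $b_m\le b'_{Cm}+Cm$ for some integer $C$ and all $m$.

**Corollary 5.4 (All scores).** *Up to equivalence, the map $F\mapsto(B_F(2^m))_m$ is an order isomorphism from generators onto $\mathcal B$. Every class contains a strictly convex binary generator. There are infinite chains and infinite antichains of generators that are smooth on the open simplex. There are also generators with $B_F(n)\le2B_G(n^C)+C\log n$ and $F\not\preceq G$.*

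## 6 Consequences for information monotonicity in neural networks

Every score defines a flow of information through a network, namely the sharpness of its successive layers. Theorem 5.1 shows which flows can be recovered from mutual information.

**Corollary 6.1.** *Let $F$ be logit-analytic. For every $n\ge2$ there are $2\times k$ noise matrices $N_r$ and weights with $\sum_r|c_r|\le n^C$ such that, for every data distribution, every network and any two layers $Z,Z'$,*

$$\Big|\mathrm{SHARP}_F(Z)-\mathrm{SHARP}_F(Z')-\sum_rc_r\big(I_r(Z)-I_r(Z')\big)\Big|\le\frac2n .$$

*Here $I_r(Z)$ is the mutual information between the two components of the task $(Z,Y)$ after the noise $N_r$.*

*Proof.* Use Corollary 5.2 and (1)–(2), with $G$ the binary log score. The terms $F(\mathbb E\eta)$ and $\pi_{N_r}$ and the entropy of the noisy label do not depend on the layer, so they cancel. ∎

For every score that is not logit-analytic, (c) and (d) fail when $G$ is the log score. There are then settings in which mutual information can be estimated efficiently and the sharpness of that score cannot.

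## 7 Discussion and conclusions

Proper calibration errors form many estimation problems, and spectral width is a complete invariant for them. Every estimator for the squared calibration error that tolerates label noise yields one for the Kullback–Leibler calibration error, and conversely. Neither yields a general estimator for the zero-one loss.

The results have three limits. First, the converse rules out *general* transfers. On a particular set of tasks all scores may have polynomial rates, and a computational separation without an oracle would separate randomized polynomial time from polynomial space. Second, the exponents depend on the scores and the numbers of classes. We have not optimized them, and we make no claim about the practical accuracy of (3). Third, we do not treat a growing number of classes.

## Appendix A. Fourier analysis on the simplex

Constants $C$ may change from line to line and depend only on $F$ and $G$. Let $a\in(0,1]$ be a common Hölder exponent. "Polynomial" means at most $n^C$. Distances between functions are uniform distances. A **mixture of weight $M$** is an integral against a complex measure of total variation at most $M$. We use the convex cone

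$$\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|\le\operatorname{Re}z\}.$$

Suppose that $\Phi$ has sup norm and Hölder constant at most $M$. Since $\sigma(x)\,\|x/\sigma(x)-x'/\sigma(x')\|_1\le2\|x-x'\|_1$, we have

$$|\widetilde\Phi(x)-\widetilde\Phi(x')|\le3M\sigma(x+x')^{1-a}\|x-x'\|_1^a,\qquad |V_\Phi(P)-V_\Phi(P')|\le6M\|P-P'\|_1^a. \tag{5}$$

The second bound, for discrete tasks, follows from the first by Hölder's inequality.

The identity $|\Gamma(1+\mathrm i\tau)|^2=\pi\tau/\sinh(\pi\tau)$ gives, for integers $m\ge1$,

$$e^{-\pi|\tau|/2}\le|\Gamma(m+\mathrm i\tau)|\le C_m(1+|\tau|)^me^{-\pi|\tau|/2}. \tag{6}$$

A **wave** on $\Delta^k$ with **floor** $\kappa$ and **frequency** $\|t\|_1$ is a function

$$W(p)=\prod_{y=1}^k\lambda_y(p)^{-1+\mathrm it_y},$$

where $\sigma(t)=0$ and the $\lambda_y$ are linear forms with coefficients in $[\kappa,1]$.

**Lemma A.1.** *Let $\Phi$ have sup norm and Hölder constant at most $n$. Then $B_\Phi(n)\le n^C$. Moreover, $\Phi$ is within $1/n$ of a mixture of weight $n^C$ of waves with floor $n^{-C}$ and frequency at most $B_\Phi(n^C)$.*

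*Proof.* Use the coordinates $u_y=\log(p_y/p_k)$ for $y<k$. Then $dp=\Pi(p)\,du$ with $\Pi(p)=\prod_yp_y$. So $\widehat\Phi$ is the Fourier transform of $f=\Phi\Pi$ on $\mathbb R^{k-1}$.

Both $p$ and $\log\Pi$ are Lipschitz in $u$. Hence $|f(u+h)-f(u)|\le Cn|h|^a\,\Pi(p(u))$ for $|h|\le1$. Translating by half a period gives $|\widehat\Phi(t)|\le Cn\|t\|_1^{-a}$, which proves the first claim.

Take a Schwartz function with integral one and compactly supported Fourier transform. Convolving $f$ with it at scale $h$ changes $f$ by at most $Cnh^a$. By Fourier inversion, the result is a mixture of weight $Cnh^{1-k}$ of the functions $\prod_yp_y^{\mathrm it_y}$. Discarding all $t$ with $|\widehat\Phi(t)|<\delta$ costs at most $C\delta h^{1-k}$. The remaining $t$ satisfy $\|t\|_1\le B_\Phi(1/\delta)$.

Evaluate at $p'=(1-k\kappa)p+\kappa\mathbf 1$ and divide by $\Pi(p')\ge\kappa^k$. This gives a mixture of waves with floor $\kappa$ whose distance from $\Phi$ is at most

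$$Cn\kappa^a+C\kappa^{-k}\big(nh^a+\delta h^{1-k}\big).$$

Choose $\kappa$, $h$ and $\delta$, in this order, as negative powers of $n$. ∎

The **tube of width $\alpha$** is $\{u\in\mathbb C^k:\|\operatorname{Im}u\|_\infty\le\alpha\}$. We regard functions on the simplex as functions of $u$ through the softmax.

**Lemma A.2.**

1. *A wave is holomorphic near the tube of width $\pi/4$, and is bounded on it by $(\sqrt2/\kappa)^ke^{\pi\|t\|_1/4}$.*
2. *If $\Phi$ is holomorphic near the tube of width $\alpha\le\pi/4$ and bounded on it by $M$, then $|\widehat\Phi(t)|\le2^{k/2}Me^{-\alpha\|t\|_1}$.*

*Proof.* Put $x_y=e^{u_y}\in\Sigma$. The wave equals $\sigma(x)^k\prod_y\lambda_y(x)^{-1+\mathrm it_y}$. Each $\lambda_y(x)$ lies in $\Sigma$ and has modulus at least $\kappa\|x\|_1/\sqrt2$. This proves the first claim.

For the second, shift the contour of the Fourier integral by $\mathrm iv$, where $v_y=-\alpha\operatorname{sgn}t_y$. The integrand is invariant under adding a constant to all logits, so this is a shift of the $k-1$ integration variables. The exponential gains the factor $e^{-\alpha\|t\|_1}$, and $|\Pi|$ grows by a factor of at most $2^{k/2}$. ∎

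We also need a smoothed generator. Fix a smooth probability density $\varphi$ with compact support in $(0,1)^d$. For $0<\kappa\le1$, put

$$\widetilde G_\kappa(x)=\int\widetilde G\big(x+\kappa\sigma(x)w\big)\varphi(w)\,dw .$$

This function is homogeneous of degree one. Write $G_\kappa$ for its restriction to $\Delta^d$. Using (5), and changing variables so that derivatives fall on $\varphi$, we get

$$|G_\kappa-G|\le C\kappa^a,\qquad|\partial^\beta\widetilde G_\kappa(x)|\le C_\beta\,\kappa^{-|\beta|}\sigma(x)^{1-|\beta|}. \tag{7}$$

## Appendix B. Proof of sufficiency in Theorem 5.1

Let $\mathcal A(M)$ be the set of finite sums $p\mapsto\sum_rc_r\widetilde G(N_rp)$, with noise matrices $N_r$ and complex weights satisfying $\sum_r|c_r|\le M$.

**Proposition B.1.** *Every wave on $\Delta^k$ with floor $1/n$ and frequency at most $B_G(n)+\log n$ is within $1/n$ of $\mathcal A(n^C)$.*

*Proof.* Call a family of functions depending on $n$ *cheap* if, for every $A$, there is a constant $C_A$ such that all its members are within $n^{-A}$ of $\mathcal A(n^{C_A})$. Mixtures of polynomial weight of a cheap family are cheap. So is any family that such mixtures approximate to every inverse-polynomial accuracy.

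**Step 1: a derivative of $G$ contains a high frequency.** We find $\kappa\ge n^{-C}$, a derivative $D=\partial^\beta\widetilde G_\kappa$ of order $|\beta|=d+1$, and a vector $t$ such that

$$|\widehat D(t)|\ge n^{-C},\qquad B_G(n)-C\log n\le\|t\|_1\le n^C. \tag{8}$$

Choose $\kappa=n^{-C}$ with $|G_\kappa-G|\le1/(4n)$, and write $D_\beta=\partial^\beta\widetilde G_\kappa$. Taylor's formula at the barycentre $o$ reads

$$G_\kappa(p)=\sum_{|\beta|\le d}\frac{D_\beta(o)}{\beta!}(p-o)^\beta+\sum_{|\beta|=d+1}\frac{d+1}{\beta!}(p-o)^\beta\int_0^1(1-h)^dD_\beta\big(o+h(p-o)\big)\,dh .$$

Apply Lemma A.1, with a large power of $n$, to each $D_\beta$ in the second sum. The resulting waves have frequency at most $B=\max_{|\beta|=d+1}B_{D_\beta}(n^C)$, and $B$ is polynomial.

A wave composed with $p\mapsto o+h(p-o)$ is again a wave with the same floor and frequency. By the first part of Lemma A.2, $G$ is therefore within $1/(2n)$ of a holomorphic function bounded by $n^Ce^{\pi B/4}$ on the tube of width $\pi/4$. The second part gives

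$$|\widehat G(t)|\le\frac1{2n}+n^Ce^{\pi(B-\|t\|_1)/4}.$$

Hence $B_G(n)\le B+C\log n$. If $B>0$, the supremum defining $B$ is attained, and (8) follows.

If $B=0$, any fixed $\kappa,\beta,t$ with $|\beta|=d+1$ and $\widehat D_\beta(t)\ne0$ satisfy (8). Such a choice exists. Otherwise every $\widetilde G_\kappa$ would be a homogeneous polynomial of degree one, and $G$ would be affine.

**Step 2: the derivative is cheap.** Let $N$ be nonnegative with column sums in $[1/n,2]$. For $h\in[0,1]^d$, the function $\widetilde G_\kappa(Np+h)$ is an average of functions $\widetilde G(N'p)$ with

$$N'=(I+\kappa w\mathbf 1^\top)(N+h\mathbf 1^\top).$$

These matrices are bounded multiples of noise matrices, so the function is cheap. By (7), forward differences with step $\delta$ approximate $D(Np)$ with error at most $\delta n^C$ and weight $(2/\delta)^{d+1}$. Hence the functions $p\mapsto D(Np)$ are cheap.

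**Step 3: extracting one frequency.** The function $D$ is homogeneous of degree $-d$. For $x\in(0,\infty)^d$, the substitution $q_y=w_yx_y/\langle w,x\rangle$ has $dq=\langle w,x\rangle^{-d}\prod_yx_y\,dw$. Therefore

$$\int_{\Delta^d}D(w_1x_1,\dots,w_dx_d)\prod_yw_y^{-\mathrm it_y}\,dw=\widehat D(t)\prod_yx_y^{-1+\mathrm it_y}. \tag{9}$$

Split $[d]$ into nonempty sets $J,J'$ with $t_y\ge0$ on $J$ and $t_y\le0$ on $J'$. Let $\lambda,\lambda'$ be linear forms on $\mathbb R^k$ with coefficients in $[1/n,2]$. In (9), put $x_y=\lambda(p)$ on $J$ and $x_y=\lambda'(p)$ on $J'$. With $\tau=\|t\|_1/2$, Step 2 and (8) show that the functions $\lambda^{-|J|+\mathrm i\tau}(\lambda')^{-|J'|-\mathrm i\tau}$ are cheap.

Now take forward differences with respect to constants added to $\lambda$ and $\lambda'$. Each derivative lowers an exponent by one and produces a factor of modulus at least one. Derivatives of bounded order are polynomially bounded, because $\tau\le n^C$. So, with $m=k+d$, the functions

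$$\lambda^{-m+\mathrm i\tau}(\lambda')^{-m-\mathrm i\tau} \tag{10}$$

are cheap for all linear forms with coefficients in $[1/n,1]$.

**Step 4: changing the frequency.** For $v_y>0$ and $\operatorname{Re}b_y>0$, Dirichlet's integral (Carlson, 1977) states that

$$\prod_yv_y^{-b_y}=\frac{\Gamma(\sum_yb_y)}{\prod_y\Gamma(b_y)}\int\prod_yw_y^{b_y-1}\,\langle w,v\rangle^{-\sum_yb_y}\,dw ,$$

where $w$ ranges over the simplex.

Let $\prod_y\lambda_y^{-1+\mathrm it'_y}$ be the given wave, and put $\tau'=\|t'\|_1/2$. Apply the formula to the factors with $t'_y\ge0$, taking $v_y=\lambda_y(p)$ and $b_y=1-\mathrm it'_y$. Include one more factor $v_0=1=\sigma(p)$, with $b_0$ chosen so that $\sum_yb_y=m-\mathrm i\tau$. Then $\operatorname{Re}b_0$ is a positive integer and $|\operatorname{Im}b_0|=|\tau-\tau'|$.

By (6), the product of these factors is a mixture of functions $\lambda^{-m+\mathrm i\tau}$ of weight at most

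$$n^Ce^{\frac\pi2(\tau'+|\tau-\tau'|-\tau)}=n^Ce^{\pi\max(\tau'-\tau,\,0)}.$$

This is polynomial by (8). The factors with $t'_y<0$ are treated in the same way, with total exponent $m+\mathrm i\tau$. The wave is thus a mixture of polynomial weight of the functions (10), so it is cheap. ∎

**(a) implies (b).** By Lemma A.1 and (a), $F$ is within $1/(2n)$ of a mixture of polynomial weight of waves with floor $n^{-C}$ and frequency at most $B_G(n^C)+C\log n$. Apply Proposition B.1 with a sufficiently large power of $n$, and take real parts.

**(b) implies (c).** In (4), let $n$ be a sufficiently small power of $s$.

**(b) implies (d).** By (5), we may round the entries of the $N_r$ down to a dyadic grid of inverse-polynomial mesh, at an extra error of $1/n$. Since $k$ and $d$ are fixed, this leaves polynomially many possible matrices.

Weights can now be found by linear programming. Impose the bound on $\sum_r|c_r|$ and an error of at most $3/n$ on a sufficiently fine polynomial grid of points $p$, using accurate evaluations of $F$ and $G$. The program is feasible, and by (5) every solution has uniform error at most $4/n$.

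Take $n=8s$. Each noisy task is sampled by a circuit of polynomial size. Evaluate (3) with the algorithm for $G$ at a sufficiently small inverse-polynomial error, taking medians to reduce the failure probability and estimating each $\pi_N$ by sampling. Every step is valid relative to any oracle. ∎

## Appendix C. Proof of necessity in Theorem 5.1

### C.1 An inequality for complex probability vectors

**Lemma C.1.** *If $\theta_y,z_y\in\Sigma$ and $\sum_y\theta_y=1$, then $|\theta_y|\le1$ and $\big|\sum_y\theta_ye^{-z_y}\big|\le1$.*

*Proof.* Put $\omega=(1+\mathrm i)/2$. Then $\theta_y=p_y\omega+p'_y\bar\omega$ for two real probability vectors $p,p'$. So $|\theta_y|^2=(p_y^2+p_y'^2)/2\le1$, and

$$\sum_y\theta_ye^{-z_y}=\sum_{y,y'}p_yp'_{y'}\big(\omega e^{-z_y}+\bar\omega e^{-z_{y'}}\big).$$

For $z,z'\in\Sigma$ and $h=\operatorname{Re}(z+z')$,

$$|\omega e^{-z}+\bar\omega e^{-z'}|^2=e^{-h}\big(\cosh\operatorname{Re}(z-z')+\sin\operatorname{Im}(z-z')\big)\le e^{-h}(\cosh h+h)\le1. \qquad∎$$

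### C.2 Two priors that $F$ separates and $G$ does not

Assume for the rest of this appendix that (a) fails. Widths are finite and nondecreasing. So for each $j$ there are arbitrarily large powers of two $n$ with

$$B_F(n)>B_G(n^{j^2})+j^2\log n.$$

Choose such an $n_j\ge2^j$, put $K_j=n_j^j$, and make the choices so that $\log_2K_{j+1}\ge K_j^3$. We call $j$ the *level*. We use only sufficiently large levels and usually drop the index. The notation $o(1)$ refers to $j\to\infty$.

At each level there is a vector $t^*$ with

$$|\widehat F(t^*)|\ge\frac1n,\qquad\gamma:=e^{-\pi\|t^*\|_1/4}\le K^{-j/2}e^{-\pi B_G(K^j)/4}. \tag{11}$$

Let $\nu$ be the law of $k$ independent standard exponential variables. Define

$$\psi(x)=\cos\big(\langle t^*,\log x\rangle+\arg\widehat F(t^*)\big),\qquad d\mu_\pm=\frac{(1\pm\psi)\,d\nu}{1\pm\int\psi\,d\nu}.$$

Suppose that $\Phi$ is holomorphic on $\{x:\operatorname{Re}x_y>0\text{ for all }y\}$ and bounded by $M$ on $(\Sigma\setminus\{0\})^k$. Write the cosine as a sum of two exponentials. In each, rotate every ray of integration by $\pm\pi/4$, in the direction that decreases the modulus of the power of $x_y$. This gives

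$$\Big|\int\Phi\psi\,d\nu\Big|\le C\gamma M,\qquad\text{and hence}\qquad\Big|\int\Phi\,d\mu_\pm-\int\Phi\,d\nu\Big|\le C\gamma M. \tag{12}$$

The second bound also uses the first with $\Phi=1$.

Put $L=n^{2/a}$ and define a probability vector on $\{0,\dots,k\}$ by

$$\theta_y(x)=\frac1k\,\frac{x_y}{L+x_y}\quad(y\in[k]),\qquad\theta_0(x)=\frac1k\sum_{y=1}^k\frac L{L+x_y}.$$

If $x_y\in\Sigma$, the argument of $L+x_y$ lies between $0$ and $\arg x_y$. So for $x\in\Sigma^k$ all coordinates of $\theta(x)$ lie in $\Sigma$, and they sum to one.

Draw a uniform sign $\xi$, and draw $\mathbf x=(x^1,\dots,x^K)$ independently from $\mu_\xi$. A **record** is a pair $(b,y)$, where the *block* $b$ is uniform in $[K]$ and $y\sim\theta(x^b)$. Records are independent given $\mathbf x$. Let $Q_{\mathbf x}$ be the task that outputs a record if $y\ne0$, and outputs $(*,1)$ otherwise.

**Lemma C.2.** *There is a nonrandom number $v_j$ such that $\xi\,(V_F(Q_{\mathbf x})-v_j)\ge1/(4nL)$ with probability $1-o(1)$. For every fixed $A$, a procedure that sees at most $n^A$ records guesses $\xi$ with probability at most $1/2+o(1)$.*

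*Proof.* We have $V_F(Q_{\mathbf x})=K^{-1}\sum_b\Phi(x^b)$ for the bounded function

$$\Phi=\widetilde F(\theta_1,\dots,\theta_k)+F(e_1)\theta_0.$$

Polar coordinates give $\int\widetilde F\psi\,d\nu=k!\,|\widehat F(t^*)|$. The vector $kL(\theta_1,\dots,\theta_k)$ is within $\sigma(x)^2/L$ of $x$ in $\ell_1$. By (5), (11) and (12),

$$\int\Phi\psi\,d\nu=\frac{k!\,|\widehat F(t^*)|+O(L^{-a})}{kL}+O(\gamma)\ge\frac1{2nL}.$$

With $v_j=\int\Phi\,d\nu$, it follows that $\pm(\int\Phi\,d\mu_\pm-v_j)\ge1/(3nL)$. Chebyshev's inequality gives the first claim.

Among $q$ records, the blocks are distinct except with probability $q^2/K$. Given distinct blocks, the labels are independent with law $\int\theta\,d\mu_\xi$. By (12), this law changes by $O(\gamma)$ with the sign. The advantage in guessing $\xi$ is therefore $O(q^2/K+q\gamma)$, which is $o(1)$ for $q\le n^A$. ∎

**Lemma C.3.** *Let $I$ be a finite set, and let $c$ and $v_r(y)$, for $r\in I$ and $0\le y\le k$, be vectors in $[0,\infty)^d$. Define their mass as $m=\sigma(c)+\sum_{r,y}\sigma(v_r(y))$. Put*

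$$\Phi(x)=\mathbb E\,\widetilde G(X),\qquad X=c+\sum_{r\in I}v_r(y_r),$$

*where the $y_r$ are independent with law $\theta(x)$. At all sufficiently large levels, uniformly in $I$ and the vectors,*

$$\Big|\int\Phi\,d\mu_\pm-\int\Phi\,d\nu\Big|\le Cm/K^2.$$

*Proof.* By homogeneity, assume $m=1$. Add $K^{-2/a}e_1$ to $c$. By (5), this changes $\Phi$ by $O(K^{-2})$, and the mass is now at most $2$.

At a further error of $O(K^{-2})$, Lemma A.1 replaces $G$ by a mixture of weight $K^C$ of waves with floor $K^{-C}$ and frequency at most $B_G(K^C)$. For one such wave,

$$\widetilde W(X)=\sigma(X)^{d+1}\prod_{i=1}^d\lambda_i(X)^{-1+\mathrm it_i},\qquad\lambda_i(c)\ge K^{-C}.$$

The expectation $\mathbb E_\theta\widetilde W(X)$ is a finite sum with weights $\prod_r\theta_{y_r}$, so it is a polynomial in $\theta$. We bound it for complex $\theta\in\Sigma^{k+1}$ with $\sigma(\theta)=1$.

Rotate the ray in Euler's integral to the angle $\phi_i=-\frac\pi4\operatorname{sgn}t_i$. For $v>0$ this gives

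$$v^{-1+\mathrm it_i}=\frac1{\Gamma(1-\mathrm it_i)}\int_0^{e^{\mathrm i\phi_i}\infty}z^{-\mathrm it_i}e^{-zv}\,dz .$$

By (6), $|z^{-\mathrm it_i}/\Gamma(1-\mathrm it_i)|\le e^{\pi|t_i|/4}$ on this ray.

Fix points $z_1,\dots,z_d$ on these rays and put $\zeta=\sum_iz_i\lambda_i$. This linear form maps $[0,\infty)^d$ into $\Sigma$. Expand $\sigma(X)^{d+1}$ by the multinomial theorem. Each term of $\mathbb E_\theta[\sigma(X)^{d+1}e^{-\zeta(X)}]$ is a multinomial coefficient times

$$e^{-\zeta(c)}\sigma(c)^{m_0}\prod_{r\in I}\Big(\sum_y\theta_y\,\sigma(v_r(y))^{m_r}e^{-\zeta(v_r(y))}\Big).$$

By Lemma C.1, a factor with $m_r=0$ has modulus at most one. A factor with $m_r\ge1$ has modulus at most $(\sum_y\sigma(v_r(y)))^{m_r}$. Summing the terms gives

$$\big|\mathbb E_\theta[\sigma(X)^{d+1}e^{-\zeta(X)}]\big|\le2^{d+1}\exp\Big(-\sum_i|z_i|\lambda_i(c)/\sqrt2\Big).$$

Integrating over the rays yields

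$$|\mathbb E_\theta\widetilde W(X)|\le K^Ce^{\pi\|t\|_1/4}\le K^Ce^{\pi B_G(K^C)/4}.$$

Now substitute $\theta=\theta(x)$ and apply (12) and (11). For large $j$, the whole mixture contributes at most $K^{C-j/2}\le K^{-2}$. ∎

### C.3 Failure of (c)

Let $P_{j,\mathbf x}$ be the equal mixture of $Q_{\mathbf x}$ and a task in which $Y$ is uniform and $Z$ is an *anchor* symbol naming $Y$. Tag every value of $Z$ with the level $j$. Let $h_j(N)$ be the mean of $V_G(P^N_{j,\mathbf x})$ when the $x^b$ are drawn from $\nu$. Call $\mathbf x$ *typical* if

$$\sup_N|V_G(P_{j,\mathbf x}^N)-h_j(N)|\le K^{-1/4}.$$

Let $\mathcal P$ consist of all $P_{j,\mathbf x}$ with typical $\mathbf x$.

**Typicality has probability $1-o(1)$ under both signs.** We have $V_G(P^N_{j,\mathbf x})=K^{-1}\sum_bH_N(x^b)$. Here $H_N$ is $\frac12\widetilde G(N(\theta_1,\dots,\theta_k)^\top)$ plus an affine function of $\theta$ with bounded coefficients.

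Apply Lemma C.3 with $c=0$, $v_r(0)=0$ and $v_r(y)=Ne_y/|I|$, and let $|I|\to\infty$. Together with (12), this shows that $\int H_N\,d\mu_\pm=h_j(N)+O(K^{-2})$. By (5), $H_N$ is uniformly Hölder in $N$. Hoeffding's inequality on a grid of $K^C$ matrices proves the claim.

**$V_F$ has no polynomial rate on $\mathcal P$.** Up to a known constant, $V_F(P_{j,\mathbf x})$ equals $\frac12V_F(Q_{\mathbf x})$. A polynomial rate would thus recover $\xi$ from $n^{O(1)}$ records with probability $1-o(1)$. This contradicts Lemma C.2.

**$V_G$ has a polynomial rate on the noisy tasks.** Given $s$ observations, read the level from any observation other than $\bot$.

- If $s\ge K^2$, return $V_G$ of the empirical distribution. The support has $O(K)$ points, so by (5) the expected error is at most $C(K/s)^{a/2}\le Cs^{-a/4}$.
- If $s<K^2$, use that the anchor $y$ appears with label $y'$ with probability $N_{y'y}/(2k)$. Estimate $N$ from these frequencies, project onto the noise matrices, and return $h_j(\widehat N)$. The expected error is at most $K^{-1/4}+Cs^{-a/2}\le Cs^{-a/8}$.

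If every observation is $\bot$, both rules return $G(e_1)$, so the level is not needed. Hence (c) fails. ∎

### C.4 Failure of (d)

A **table** $T$ at level $j$ is a list of $K^2$ records. Consider a randomized algorithm $S$ that queries entries of $T$ and outputs a pair $(Z,Y)$, with $Z$ in a finite set and $Y\in[d]$. Write $S^T$ for its output law when $T$ is fixed. We write $\mathbb E_\pm$ and $\mathbb E_\nu$ for expectations over tables whose vectors $x^b$ are drawn from $\mu_\pm$ and from $\nu$.

**Lemma C.4.** *If $S$ makes at most $q$ queries, then*

$$|\mathbb E_\pm V_G(S^T)-\mathbb E_\nu V_G(S^T)|\le C(q^2/K)^a+C/K.$$

*Proof.* Assume that $S$ never repeats a query. Modify it to stop with a fixed output as soon as it sees the same block twice. Under each prior this happens with probability at most $q^2/K$. By (5) and Jensen's inequality, the expectations change by at most $C(q^2/K)^a$.

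Now change the prior from $\nu$ to $\mu_\pm$ one block at a time. For block $b$, condition on the blocks of all entries and on the labels outside block $b$. These are independent of $x^b$. Let $I$ be the set of positions in block $b$, with labels $y_r$.

The output of a run depends on at most one of these labels. So the vector of probabilities of the outputs $(z,\cdot)$ has the form

$$c_z+\sum_{r\in I}v_{z,r}(y_r).$$

Here $c_z$ comes from runs that never query $I$. The vector $v_{z,r}(y)$ comes from runs whose first query in $I$ is $r$, when that query returns the label $y$. The masses, summed over $z$, are at most $k+1$. By Lemma C.3, each of the $K$ changes costs at most $C/K^2$. ∎

We next pass from expectations to individual tables, using two inequalities for product measures.

- *Talagrand (1995).* Let $d_{\rm c}(T,\mathcal U)=\sup_{w\ge0,\,\|w\|_2\le1}\inf_{T'\in\mathcal U}\sum_{r:T_r\ne T'_r}w_r$. Then $\mathbb P(\mathcal U)\,\mathbb P(d_{\rm c}(T,\mathcal U)\ge h)\le e^{-h^2/4}$.
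- *McDiarmid (1989).* Suppose that changing any one of $K$ independent arguments changes a function by at most $c$. Then it deviates from its mean by more than $h$ with probability at most $2e^{-2h^2/(Kc^2)}$.

**Lemma C.5.** *There are constants $C_1,C_2$ such that the following holds for large $s$ and $s^{C_1}\le K\le2^s$. Let $S$ make at most $s$ queries. Run it $s^{C_2}$ times on $T$, and let $\rho$ list the positions and entries seen. Let $S_\rho$ be $S$ with these entries built in. For either sign, with probability at least $1-2^{-s^2}$ over the table and the runs,*

$$|V_G(S^T)-\mathbb E_\nu V_G(S_\rho^{T'})|\le\frac1{2s},$$

*where the expectation is over a new table $T'$.*

*Proof.* Put $\tau=1/(20s)$. By (5) and (7), there is a bounded functional $U=V_{G_\kappa}$ that is within $\tau$ of $V_G$ and is $\Lambda$-Lipschitz in total variation, with $1\le\Lambda\le s^C$.

*Fluctuations of the table.* Fix $\mathbf x$. Let $w_r(T)$ be the probability that $S$ queries position $r$ when run on $T$, so that $\sum_rw_r(T)\le s$. Put $\delta=\tau^2/(\Lambda^2s^4)$, and choose an integer $C_2$ with $s^{C_2}\ge s^3/\delta$.

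Let $\mathcal E$ be the event that $\rho$ contains every position with $w_r(T)>\delta$. It fails with probability at most $(s/\delta)e^{-s^3}$. On $\mathcal E$ we have $\sum_{r\notin\rho}w_r(T)^2\le s\delta$.

Condition on $\rho$ and the random bits of the runs. The unseen entries remain independent with their original law. Let $M$ be a conditional median of $U(S^T)$. For tables $T,T'$ consistent with $\rho$, running $S$ with the same random bits shows that

$$|U(S^T)-U(S^{T'})|\le\Lambda\sum_{r:T_r\ne T'_r}w_r(T).$$

If $\mathcal E$ holds and $U(S^T)>M+\tau$, then $d_{\rm c}(T,\{U\le M\})\ge\tau/(\Lambda\sqrt{s\delta})=s^{3/2}$. The other tail is symmetric. Talagrand's inequality, averaged over the conditioning, gives

$$\mathbb P(|U(S^T)-M|>\tau)\le e^{-s^3/5}.$$

By Markov's inequality, the conditional probability of this event is at most $e^{-s^3/10}$, except with probability $e^{-s^3/10}$. When it is that small, the conditional mean is within $2\tau$ of $M$. The conditional mean is $u_\rho(\mathbf x)=\mathbb E[U(S_\rho^{T'})\mid\mathbf x]$, for a new table $T'$ with the same $\mathbf x$. Thus $|U(S^T)-u_\rho(\mathbf x)|\le3\tau$, except with probability $2e^{-s^3/10}$.

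*Fluctuations of $\mathbf x$.* Fix a list $\rho$. On a new table, $S_\rho$ queries a given block with probability at most $s/K$. So changing one $x^b$ changes $u_\rho$ by at most $\Lambda s/K$. McDiarmid's inequality gives

$$\mathbb P(|u_\rho(\mathbf x)-\mathbb E_\pm u_\rho|>\tau)\le2e^{-2\tau^2K/(\Lambda s)^2}.$$

Since $K\le2^s$, there are at most $\exp(Cs^{C_2+2})$ possible lists. For large $C_1$, the deviation is at most $\tau$ for all lists simultaneously, except with probability $e^{-s^3}$.

*Changing the prior.* The mean $\mathbb E_\pm u_\rho$ is within $\tau$ of $\mathbb E_\pm V_G(S_\rho^{T'})$. For large $C_1$, Lemma C.4 places this within $\tau$ of $\mathbb E_\nu V_G(S_\rho^{T'})$. The errors total at most $7\tau$. ∎

**The oracle.** Draw a sign and a table $T_j$ independently at every level. The first part of the oracle returns the entries of $T_j$ on addresses of length $2\log_2K_j$, and returns zero on other lengths.

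The second part is a fixed function $H$. It reports which address lengths are in use. It also accepts a level, a rational $v$, and a circuit $S$ that calls only $H$ and a table of that level. It then reports whether $\mathbb E_\nu V_G(S^{T'})\ge v$. The input to a gate is shorter than the description of its circuit, so $H$ is well defined by induction on input length. It does not depend on the signs or tables that were drawn.

**Almost surely, $G$ is tractable.** Given $(S,s)$, let $j$ be the highest level with $K_j\le2^s$. The circuit is too small to address higher levels. The lower tables have at most $s$ entries in total, so we read them and build them into $S$.

If $K_j<s^{C_1}$, we build in $T_j$ as well, and binary search with $H$ gives $V_G(S)$. Otherwise we form $S_\rho$ as in Lemma C.5 and use $H$ to find $\mathbb E_\nu V_G(S_\rho^{T'})$ within $1/(2s)$. This takes polynomial time.

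Condition on the lower tables and fix an input with large $s$. By Lemma C.5 and Markov's inequality, the oracles on which the algorithm errs with probability above $1/3$ have probability at most $3\cdot2^{-s^2}$. There are at most $2^{s+1}$ circuits for each $s$. By the Borel–Cantelli lemma, almost surely only finitely many inputs are exceptional. Their answers can be stored in the algorithm.

**Almost surely, $F$ is not tractable.** Let $S_j$ read a uniformly random entry of $T_j$ and output it, replacing entries with label $0$ by $(*,1)$. Its output law is the empirical law of $K^2$ draws from $Q_{\mathbf x}$. By (5),

$$\mathbb E|V_F(S_j)-V_F(Q_{\mathbf x})|\le CK^{-a/2}=o\big(1/(nL)\big).$$

Put $s_j=\lceil10nL\rceil$, which exceeds the description length of $S_j$. By Lemma C.2, outside an event of probability $o(1)$, every estimate of $V_F(S_j)$ within $1/s_j$ reveals $\xi$ by comparison with $v_j$.

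Fix a polynomial-time algorithm. Let $\mathcal G_j$ be the event that it succeeds on $(S_j,s_j)$ with probability at least $2/3$. It runs in time $n^{O(1)}$, so for large $j$ it cannot address higher levels. Thus $\mathcal G_j$ depends only on the levels up to $j$.

Given the lower levels, the algorithm's only information about $\xi$ consists of $n^{O(1)}$ records. Lemma C.2 gives

$$\tfrac23\,\mathbb P(\mathcal G_j\mid\text{lower levels})\le\tfrac12+o(1).$$

This conditional probability is therefore at most $4/5$ for all large $j$, and $\mathbb P(\bigcap_j\mathcal G_j)=0$. There are countably many algorithms, so almost surely none of them estimates $V_F$. Hence (d) fails. This completes the proof of Theorem 5.1. ∎

## Appendix D. Proofs of the corollaries

### D.1 Proof of Corollary 5.2

If $F$ is logit-analytic, Lemma A.2 gives $B_F(n)=O(\log n)$. This bound implies (a) for every $G$. The generators $\|p\|_2^2$, $\sum_yp_y\log p_y$, $\|p\|_2$ and $\pm\sum_yp_y^r$ with $r>0$ are holomorphic and bounded on the tube of width $\pi/8$. In particular, $F\preceq\|\cdot\|_2^2$ implies $B_F(n)=O(\log n)$.

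Suppose now that $B_F(n)=O(\log n)$. Lemmas A.1 and A.2 give holomorphic functions $\Phi_m$ that are within $2^{-m}$ of $F$ on $\mathbb R^k$ and bounded by $2^{Cm}$ on the tube of width $\pi/4$. Apply the three-lines theorem along each complex line $u+zv$ with real $u,v$. On the tube of width $h\pi/4$ it gives

$$|\Phi_{m+1}-\Phi_m|\le2^{(1-m)(1-h)+Cmh}.$$

For small $h>0$ this is summable, so $F$ is logit-analytic.

For the binary log score, $V_F$ is the entropy of $Z$ minus the entropy of $(Z,Y)$. Deciding which of two circuits has output entropy larger by at least one bit is in SZK (Goldreich and Vadhan, 1999). Independent copies, padding with random bits and binary search turn a solver for this problem into an estimator of $V_F$. Conversely, estimating $V_F$ separates large from small Jensen–Shannon divergence between two circuits, which is SZK-hard (Berman et al., 2019). ∎

### D.2 Proof of Corollary 5.3

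Every width is polynomial by Lemma A.1. So $B_G(n)\ge n^c$ for large $n$ implies (a) for every $F$.

Let $G$ be binary and piecewise polynomial with finitely many pieces, but not a polynomial. In the logit $u$, the function $G(p)p_1p_2$ is piecewise smooth with integrable derivatives. Let $m$ be the least order of a derivative that jumps, with jumps $c_r\ne0$ at distinct points $u_r$. Integration by parts gives

$$\widehat G(\tau,-\tau)=(\mathrm i\tau)^{-m-1}\Big(\sum_rc_re^{-\mathrm i\tau u_r}+o(1)\Big),\qquad\tau\to\infty.$$

The mean square of the sum over $[R,2R]$ tends to $\sum_rc_r^2$. Hence $B_G(n)\ge cn^{1/(m+1)}$ for large $n$.

This covers the binary zero-one loss. Applying (a) with that loss as $F$ shows that every hardest generator has width at least $n^c$. The multi-class zero-one loss is hardest because it restricts to the binary one on tasks with two labels.

For the expected calibration error, put $G(p)=|p_1-p_2|$. Given a binary task, encode $Z$ injectively as a forecast within $1/n$ of $1/2$. Its expected calibration error is within $1/n$ of $V_G/2$.

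Conversely, split the forecasts into $n$ intervals of equal length. For an interval with midpoint $c$, replace observations outside it by $(\bot,1)$, and apply $N=\operatorname{diag}(1-c,c)$ to the others. Since $\widetilde G(Np)=|p_1-c|$, the calculation in (1) recovers the expectation of $|\eta_1-c|$ over that interval from $V_G$. The sum over all intervals is within $1/n$ of the expected calibration error. ∎

### D.3 Proof of Corollary 5.4

By monotonicity, (a) is the stated order on the sequences $B_F(2^m)$.

The transform $\widehat F$ is Lipschitz, and $B_F(2^m)\le2^{Cm}$. Numerical integration on a grid of frequencies therefore gives, in time $2^{O(m)}$, a nonnegative integer between $B_F(2^m)-2$ and $B_F(2^{m+1})$. The running maxima of these integers form an equivalent member of $\mathcal B$.

Conversely, given $b\in\mathcal B$, define

$$F_b(p)=-p_1p_2-c\sum_{m\ge1}2^{-Am}(p_1p_2)^2\cos\Big(\frac{b_m}2\log\frac{p_1}{p_2}\Big).$$

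The second derivative in $p_1$ of the $m$th summand is $O(2^{-Am}(1+b_m)^2)$. So $F_b$ is a strictly convex generator for a large integer $A$ and a small rational $c>0$. It is smooth on the open simplex if $b_m$ grows polynomially.

The transform of $(p_1p_2)^r$ at $(\tau,-\tau)$ is $g_r(\tau)=|\Gamma(r+1+\mathrm i\tau)|^2/(2r+1)!$. This is positive and $O(e^{-2|\tau|})$. Thus

$$-\widehat F_b(\tau,-\tau)=g_1(\tau)+\frac c2\sum_m2^{-Am}\big(g_2(\tau-b_m/2)+g_2(\tau+b_m/2)\big).$$

All terms are positive, so taking $\tau=b_m/2$ gives $B_{F_b}(2^{Cm})\ge b_m$. If $2|\tau|\ge b_m+Cm$, the first term and the terms with index at most $m$ sum to less than $2^{-m-1}$. So do the remaining terms. Hence $B_{F_b}(2^m)\le b_m+Cm$, and $F_b$ represents $b$. This proves the isomorphism.

The sequences $b_m=m^r$, for $r=1,2,\dots$, form a strictly increasing chain.

For antichains, put $m_i=2^{2^i}$. For a set $E\subset\mathbb N$ decidable in polynomial time, let

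$$b^E_m=\max\big(\{0\}\cup\{m_i^2:i\in E,\ m_i\le m\}\big).$$

For fixed $C$ and large $i$, the value $b^E_{Cm_i}$ equals $m_i^2$ if $i\in E$, and is at most $m_i$ otherwise. So $b^E\preceq b^{E'}$ if and only if $E\setminus E'$ is finite. Infinitely many disjoint infinite sets give an infinite antichain.

The same calculation shows that $2b^{\mathbb N}\not\preceq b^{\mathbb N}$. The generators representing these two sequences prove the last assertion. ∎
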